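# Optimal Minimization of a Convex Objective Given as Three Convex Functions Minus a Fourth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study first-order minimization of $f(x)+g(x)+h(Kx)-q(x)$ when all four functions and the objective itself are convex. Here $f$ is smooth, $g$ has a bounded domain, $h$ is Lipschitz, and $\nabla q$ has an arbitrary prescribed modulus of continuity. For $q=0$ the optimal complexity is of order $1/\varepsilon$. We give a deterministic algorithm for which the subtracted term multiplies this quantity by an explicit function of the modulus. We also prove a lower bound for randomized methods in high dimension. If the variation of $\nabla q$ does not exceed the Lipschitz bound of $h\circ K$, the two bounds agree up to a power of a logarithm involving the inverse modulus.

For $\nu$-Hölder $\nabla q$, the resulting complexity is $\tilde\Theta(\varepsilon^{-3/2})$ for **every** $0<\nu\le 1/3$, and $\tilde\Theta(\varepsilon^{-(2+3\nu)/(1+3\nu)})$ for $1/3\le\nu\le1$. Thus, up to logarithms, the optimal rate is $N^{-2/3}$ throughout a range in which $-q$ need not be weakly convex. Noise in $\nabla f$ adds only the usual statistical term.

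## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^p}\ F(x):=f(x)+g(x)+h(Kx)-q(x).\tag{P}$$

Ko and Won (2019) obtained the optimal rate for $q=0$. Their analysis, like others for splitting methods, uses the convexity of each summand. We ask what remains of that rate when a convex objective is presented with a concave summand. Two examples follow.

**Robust estimation with a folded concave penalty.** The minimax concave penalty (Zhang, 2010) equals $\lambda\|x\|_1-q(x)$, where $q$ is a sum of Huber functions. Add the loss $h(Kx)=\sum_i\|x-b_i\|$ and restrict $x$ to a ball. If the $b_i$ are not collinear, the loss is strongly convex on the ball, so $F$ is convex when the concavity of the penalty is small enough. However, $h$ is affine along rays and has no curvature that could be transferred to $q$.

**Conditional entropy.** Let $Kx$ be a joint distribution, $h$ its negative entropy, and $q$ the negative entropy of one marginal. The difference is convex. Adding $\tau>0$ to every joint probability makes $h$ Lipschitz on the simplex. For fixed alphabets, $\nabla q$ then has a Lipschitz constant of order $1/\tau$, although it varies by only $O(\log(1/\tau))$.

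### 1.1 First-order formulation

All norms are Euclidean. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

**Assumption 1.** The functions $f,g,h,q$ and $F$ are closed, proper and convex, and:

- $\nabla f$ is $L_f$-Lipschitz;
- $\mathcal X:=\operatorname{dom}g$ lies in the ball of radius $R$ about the origin;
- $h$ is $M$-Lipschitz and $\|K\|\le L_K$;
- $\|\nabla q(x)-\nabla q(x')\|\le\omega(\|x-x'\|)$ for a modulus $\omega$.

Put $G=L_KM>0$. Let $x^\star$ be a minimizer and $F^\star=F(x^\star)$.

One *iteration* consists of at most one evaluation of each of $\nabla f$, $\nabla q$, $\mathbf{prox}_{\tau g}$, $\mathbf{prox}_{\tau h}$, $K$ and $K^T$, at arbitrary points and with arbitrary steps. Let $N(\varepsilon)$ be the least number of iterations with which some method, possibly randomized, attains $F(\hat x)-F^\star\le\varepsilon$ with probability at least $1/2$ on every instance in every dimension. The method knows $\omega$ and the constants above.

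### 1.2 Optimal rate of convergence

The modulus enters through the number

$$m_\omega=\min_{k\in\{1,2,\dots\}}\Big\{k+\frac{R\sqrt k}{\varepsilon}\,\omega\big(Rk^{-3/2}\big)\Big\}.\tag{1}$$

**Deterministic setting.** If $\omega(R)\le G$ and $\varepsilon\le GR/24$, then $N(\varepsilon)$ equals

$$\sqrt{\frac{L_fR^2}{\varepsilon}}+\frac{GR}{\varepsilon}\sqrt{m_\omega}\tag{2}$$

up to a power of a logarithm $\Lambda$ defined in §4. For Hölder moduli, $\Lambda=O(\log(1/\varepsilon))$. When $q=0$ we have $m_\omega=1$, and (2) corresponds to the familiar rate $L_fR^2/N^2+GR/N$.

**Stochastic setting.** Suppose each call to $\nabla f$ returns a fresh unbiased estimate with variance at most $\chi^2$. Then the same statement holds with $\chi^2R^2/\varepsilon^2$ added to (2).

### 1.3 Contributions

We prove both sides of (2). The main consequence is a threshold at Hölder exponent $1/3$. Above it, additional smoothness of $q$ improves the rate. Below it, the optimal rate is $N^{-2/3}$ up to logarithms, however small $\nu>0$ is. To our knowledge, no dimension-free bound better than $\varepsilon^{-2}$ was available for this class when $\nu$ is small.

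The algorithm charges the linearization errors of $q$ to a Bregman divergence, which stays bounded even when the curvature of $q$ does not. The lower bound rests on a convex function whose gradient is $1/3$-Hölder, up to a logarithmic factor, although it has a sharp bend in each of many successive directions.

## 2 Related works

For $q=0$, optimal rates come from smoothing (Nesterov, 2005) and from accelerated primal-dual methods (Chen et al., 2014; Ko and Won, 2019). Ouyang and Xu (2021) give lower bounds. Hölder-smooth *convex* terms are treated by Nesterov (2015) and, with a linear operator, by Xin and Deng (2026).

Linearizing $q$ is the difference-of-convex algorithm of Pham Dinh and Le Thi (1997). Wen et al. (2018) combine it with extrapolation of the convex part, and Banert and Boţ (2019) give a splitting version. Closest to us, Faust et al. (2023) interpret it as a Bregman proximal point method, which for convex $F$ needs $O(1/\varepsilon)$ *exactly solved* subproblems. In (P) each subproblem is itself a three-function problem, and we account for its cost.

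For weakly convex objectives, Drusvyatskiy and Paquette (2019), Böhm and Wright (2021), and Li and Pan (2026) study the complexity of reaching stationarity. When $\nabla q$ is Lipschitz, one can run an inexact accelerated proximal point method. Its cost can be reduced by randomized debiasing, in the manner of Asi et al. (2021) or Paing and Jacot (2026). That approach depends on a curvature bound for $q$.

Our algorithm borrows three devices:

- the error-correcting update of Monteiro and Svaiter (2013);
- the inexact upper models of Devolder et al. (2014);
- a geometrically increasing regularization, as in Allen-Zhu (2018), used here to carry out a construction in the spirit of Brøndsted and Rockafellar (1965).

The lower bound starts from the max-type function of Nemirovski and Yudin (1983). It uses random rotations and dead zones as in Woodworth and Srebro (2016).

## 3 Algorithm LADS

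Write $H=f+g+h\circ K$. As usual, $v\in\partial_\delta H(x)$ means that $H(u)\ge H(x)+\langle v,u-x\rangle-\delta$ for all $u$.

The subroutine $\mathrm{Sharpen}(w,c,\beta,\eta,\delta)$ returns $x\in\mathcal X$ and a vector $v$ with

$$v\in\partial_\delta H(x),\qquad \|v-w+\beta(x-c)\|\le\eta.\tag{3}$$

Two-tolerance solutions of this kind (Monteiro and Svaiter, 2011) underlie the perturbed gap used by Ko and Won. We exploit the fact that the tolerances have very different costs. Lemma A.2 shows that the work is of order $G/\eta$ in the first, but only polylogarithmic in $1/\delta$.

---

**Algorithm 1** Lagged Accelerated Difference Splitting (LADS)

**Input:** integers $k,j\ge1$ and positive numbers $\beta,\eta,\delta$.

**Initialization:** $x^0=z^0=0$.

**Main loop:** for $t=1,\dots,k$:

1. Set $y^t=\frac{t-1}{t+1}x^{t-1}+\frac2{t+1}z^{t-1}$ and $\xi^0=\zeta^0=y^t$.
2. For $i=1,\dots,j$, compute
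$$\begin{aligned}
c^i&=\big((i-1)\xi^{i-1}+\zeta^{i-1}\big)/i,\\
(\xi^i,v^i)&=\mathrm{Sharpen}\big(\nabla q(\xi^{i-1}),\,c^i,\,ij\beta,\,\eta,\,\delta\big),\\
\zeta^i&=\zeta^{i-1}-\big(v^i-\nabla q(\xi^{i-1})\big)/(j\beta).
\end{aligned}$$
3. Set $x^t=\xi^j$, $\ \bar s^t=\frac1j\sum_{i=1}^j\big(v^i-\nabla q(\xi^i)\big)$ and $z^t=z^{t-1}-\frac{t}{4\beta}\bar s^t$.

**Output:** $x^k$.

---

**Choice of the loop lengths.** Let $k$ attain the minimum in (1), and put

$$\rho=Rk^{-3/2},\qquad \beta=\frac{k^2\varepsilon}{R^2},\qquad j=\max\Big\{1,\Big\lceil\frac{\omega(\rho)}{\beta\rho}\Big\rceil\Big\},\qquad m=kj.\tag{4}$$

Since $\beta\rho=\sqrt k\,\varepsilon/R$, we have $m\le m_\omega$.

**Choice of the tolerances.** Let $\theta$ be the largest number in $(0,1]$ with $\omega(2\theta R)\le\varepsilon/(4m_\omega R)$, and put

$$\eta=\frac{\sqrt m\,\varepsilon}{R},\qquad\delta=\frac{\theta\varepsilon}{2m}.\tag{5}$$

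**Remark 1.** The outer loop linearizes $q$ at an extrapolated point and uses its smoothness. The inner loop linearizes $q$ at the previous iterate and uses only its convexity. For a Hölder modulus with $\nu\le1/3$, one may take $k=1$.

## 4 Convergence analysis

Define

$$T=\sqrt{\frac{L_fR^2}{\varepsilon}}+m_\omega+\frac{GR}{\varepsilon}\sqrt{m_\omega},\qquad\Lambda=\log\frac{2T}{\theta}.$$

Constants in $O(\cdot)$ are universal unless stated otherwise.

### 4.1 Deterministic setting

**Theorem 1.** *Under Assumption 1, Algorithm 1 with parameters (4) and (5) is deterministic, uses $O(T\Lambda^3)$ iterations, and returns a point with $F(x^k)-F^\star\le7\varepsilon$.*

### 4.2 Stochastic setting

**Theorem 2.** *Under Assumption 1, suppose the estimates of $\nabla f$ are conditionally unbiased with variance at most $\chi^2$. With the version of* Sharpen *in Appendix B, Algorithm 1 attains $\mathbb E F(x^k)-F^\star\le7\varepsilon$ in $O\big((T+\chi^2R^2/\varepsilon^2)\Lambda^4\big)$ iterations.*

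### 4.3 Optimality

**Theorem 3.** *Let $\omega$ be any modulus, let $0<\varepsilon\le GR/24$, and put $\bar m=\min\{m_\omega,GR/\varepsilon\}$. There is a universal constant $c>0$ such that*

$$N(\varepsilon)\ \ge\ c\,\frac{GR}{\varepsilon}\,\frac{\sqrt{\bar m}}{\log^2(2\bar m)}.$$

*This holds even if $f=0$, $g$ is the indicator of the ball of radius $R$, and $K$ is known to the method.*

The terms $\sqrt{L_fR^2/\varepsilon}$ and $\chi^2R^2/\varepsilon^2$ are classical lower bounds for the subclass $h=q=0$ (Nemirovski and Yudin, 1983; see Woodworth et al., 2021, for randomized methods).

Taking $k=1$ in (1) gives $m_\omega\le1+R\omega(R)/\varepsilon$. Hence, for $\varepsilon\le GR$,

$$m_\omega\le\big(1+\omega(R)/G\big)\,\bar m.\tag{6}$$

If $\omega(R)\le G$, Theorems 1–3 therefore establish both claims of §1.2, with $\Lambda$ evaluated at accuracy $\varepsilon/14$.

**Corollary 1 (Hölder gradients).** *Let $\omega(\rho)=L_q\rho^\nu$. Fix $\nu\in(0,1]$, $L_f\ge0$ and positive $L_q,L_K,M,R$. With exact oracles, as $\varepsilon\to0$ and up to powers of $\log(1/\varepsilon)$,*

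$$N(\varepsilon)\asymp\begin{cases}\varepsilon^{-3/2},&0<\nu\le1/3,\\[2pt] \varepsilon^{-(2+3\nu)/(1+3\nu)},&1/3\le\nu\le1.\end{cases}$$

*Proof.* Put $\kappa=L_qR^{1+\nu}/\varepsilon$, so that $m_\omega=\min_k\{k+\kappa k^{(1-3\nu)/2}\}$. This equals $1+\kappa$ for $\nu\le1/3$, and is of order $1+\kappa^{2/(1+3\nu)}$ otherwise. Also $\Lambda=O(\nu^{-1}\log 2T)$. Apply Theorems 1 and 3 together with (6). ∎

**Corollary 2 (sharp curvature).** *Suppose $\omega(\rho)=\min\{\ell\rho,\Gamma\}$ with $\Gamma\le G$, and let $\varepsilon\le GR/24$. With exact oracles, and up to powers of $\log\big(2+(GR+(L_f+\ell)R^2)/\varepsilon\big)$,*

$$N(\varepsilon)\asymp\sqrt{\frac{L_fR^2}{\varepsilon}}+\frac{GR}{\varepsilon}\Big(1+\min\Big\{\Big(\frac{\ell R^2}{\varepsilon}\Big)^{1/4},\Big(\frac{\Gamma R}{\varepsilon}\Big)^{1/2}\Big\}\Big).$$

*Proof.* Here $m_\omega=\min_k\big\{k+\min\{\ell R^2/(k\varepsilon),\sqrt k\,\Gamma R/\varepsilon\}\big\}$, which is of order $1+\min\{\sqrt{\ell R^2/\varepsilon},\Gamma R/\varepsilon\}$. Moreover $1/\theta\le\max\{1,8m_\omega\ell R^2/\varepsilon\}$. ∎

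Once the curvature $\ell$ exceeds $\Gamma^2/\varepsilon$, it therefore affects only the logarithm.

**Remark 2.** Differentiability of $q$ cannot simply be dropped from Theorem 1. Take $f=0$, $K=I$, $g$ the indicator of the ball, $q=|\langle e,\cdot\rangle|$ and $h=2\langle e,\cdot\rangle_+$, with $\|e\|=1$. At points orthogonal to $e$, $\mathbf{prox}_{\tau h}$ is the identity and $0$ is a subgradient of $q$. If $p>2N+1$, then $e$ can be chosen orthogonal to all queries and to the output of a deterministic method. That method has error at least $R$.

### 4.4 Outline of the proofs

The upper bounds follow from one property of the inner loop.

**Proposition 1.** *Under the hypotheses of Theorem 1, for each $t$ there is an affine function $l^t$ with gradient $\bar s^t$ such that $l^t\le F+\varepsilon/k$ and*

$$F(x^t)\le l^t(u)+\beta\|u-y^t\|^2+\frac{3\varepsilon}{2k}\qquad\text{for all }u\in\mathbb R^p.\tag{7}$$

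The outer loop thus sees the same kind of model that it would see for a smooth objective.

For the lower bound, $F$ is a maximum of $m$ pieces, each of which takes $n$ oracle calls to resolve. We add terms to $h$ that are inactive at every $Kx$ with $x\in\mathcal X$ but prevent the method from resolving several pieces at once. The function $q$ is what makes it possible to add these terms while keeping $h$ convex.

Appendices A–C contain the complete proofs.

## 5 Discussion

The $1/N$ rate of splitting methods depends on the convexity of the individual summands. Convexity of the objective alone yields a slower rate, but for Hölder $\nabla q$ the loss stops at $N^{-2/3}$. For $\nu<1/9$, subtracting a $\nu$-Hölder convex term is even cheaper in the worst case than adding one, which costs $\varepsilon^{-2/(1+3\nu)}$ (Nemirovski and Yudin, 1983; Nesterov, 2015).

Several questions remain. The logarithmic factors are not optimized. For moduli that vanish very slowly, $\log(1/\theta)$ can be large, and we do not know whether this dependence is necessary. The upper and lower bounds need not agree in their dependence on the parameters when $m_\omega\gg GR/\varepsilon$. We have not treated unbounded domains, unknown parameters, or randomized methods for nondifferentiable $q$.

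---

# Supplementary Material

## A Proofs for the deterministic setting

Write $D_q(u,x)=q(u)-q(x)-\langle\nabla q(x),u-x\rangle\ge0$.

**Lemma A.1.** *Let $\delta$ be as in (5), let $v\in\partial_\delta H(x)$, and put $s=v-\nabla q(x)$. Then $F(u)\ge F(x)+\langle s,u-x\rangle-\varepsilon/m$ for all $u$.*

*Proof.* We may assume $u\in\mathcal X$, so that $\|u-x\|\le2R$. Put $u_\theta=x+\theta(u-x)$. Convexity of $F$ and the definition of $\partial_\delta H$ give

$$\theta\big(F(u)-F(x)\big)\ge F(u_\theta)-F(x)\ge\theta\langle s,u-x\rangle-\delta-D_q(u_\theta,x).$$

Also $D_q(u_\theta,x)\le2\theta R\,\omega(2\theta R)\le\theta\varepsilon/(2m)$. Divide by $\theta$. ∎

**Lemma A.2.** *For any $w,c$ and positive $\beta,\eta,\delta$, put $P=1+\sqrt{L_f/\beta}+G/\eta$. A pair satisfying (3) can be computed deterministically in*

$$O\Big(P\log^3\Big(2+P+\frac{\beta R}{\eta}+\frac{\eta^2}{\beta\delta}\Big)\Big)$$

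*iterations.*

*Proof.* Set

$$S=\Big\lceil\log_2\Big(2+\frac{\eta^2}{\beta\delta}\Big)\Big\rceil,\qquad\eta'=\frac{\eta}{3S+4},\qquad\beta_s=2^s\beta,\qquad\delta_s=\frac{\eta'^2}{\beta_s},$$

and $(x_{-1},v_{-1})=(c,w)$. For $s=0,\dots,S$ we compute $x_s$ and $v_s\in\partial_{\delta_s}H(x_s)$ such that

$$\|v_s-v_{s-1}+\beta_s(x_s-x_{s-1})\|\le\eta'.\tag{8}$$

*Correctness.* For $s\ge1$, adding the two approximate subgradient inequalities gives $\langle v_s-v_{s-1},x_s-x_{s-1}\rangle\ge-3\delta_s$. Squaring (8) then yields

$$\|v_s-v_{s-1}\|^2+\beta_s^2\|x_s-x_{s-1}\|^2\le\eta'^2+6\beta_s\delta_s=7\eta'^2.\tag{9}$$

Therefore

$$\|v_S-w+\beta(x_S-c)\|\le\eta'+3\eta'\sum_{s=1}^S(1+2^{-s})\le\eta.$$

Since $\delta_S\le\delta$, the pair $(x_S,v_S)$ satisfies (3).

*Implementation of stage $s$.* Let $h_\mu$ be the Moreau envelope of $h$ with $\mu=\delta_s/M^2$. Put $u'=\mathbf{prox}_{\mu h}(u)$. Then $y=\nabla h_\mu(u)=(u-u')/\mu$ belongs to $\partial h(u')$, and

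$$h(u')+\langle y,u-u'\rangle\ge h(u)-\mu M\|y\|\ge h(u)-\delta_s.$$

Thus $y\in\partial_{\delta_s}h(u)$, and consequently

$$\partial(f+g+h_\mu\circ K)(x)\subset\partial_{\delta_s}H(x).\tag{10}$$

Consider the $\beta_s$-strongly convex function

$$\Phi=\phi+\Big(g-\langle v_{s-1},\cdot\rangle+\frac{\beta_s}2\|\cdot-x_{s-1}\|^2\Big),\qquad\phi=f+h_\mu\circ K.$$

Its minimizer $\bar x$ lies in $\mathcal X$. The gradient of $\phi$ is Lipschitz with constant $L_s=\beta_s+L_f+G^2/\delta_s$, and $\sqrt{L_s/\beta_s}=O(SP)$.

After $n$ steps from $x$, FISTA has error at most $2L_s\|x-\bar x\|^2/(n+1)^2$ (Beck and Teboulle, 2009, Theorem 4.4). By strong convexity, $\lceil4\sqrt{L_s/\beta_s}\rceil$ steps halve the distance to $\bar x$. Starting from the origin, $O(\log(2+L_sR/\eta'))$ restarts give a point $x$ with $\|x-\bar x\|\le\eta'/(4L_s)$.

Let $x_s$ be the result of one proximal gradient step from $x$ with step $1/L_s$. Then

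$$e=\nabla\phi(x_s)-\nabla\phi(x)+L_s(x-x_s)\in\partial\Phi(x_s).$$

The step is nonexpansive and fixes $\bar x$, so $\|e\|\le2L_s\|x-x_s\|\le\eta'$. By (10), the vector $v_s=e+v_{s-1}-\beta_s(x_s-x_{s-1})$ meets the requirements. Summing the cost over the $S+1$ stages proves the lemma. ∎

**Proof of Proposition 1.** Fix $t$ and write $y=y^t$ and $a=1/(j\beta)$. Define

$$s^i=v^i-\nabla q(\xi^i),\qquad l_i(u)=F(\xi^i)+\langle s^i,u-\xi^i\rangle,\qquad l^t=\frac1j\sum_{i=1}^jl_i.$$

By Lemma A.1, $l_i\le F+\varepsilon/m$. This gives the first claim.

Fix $u$ and put

$$p^i=(i-1)(\xi^i-\xi^{i-1})+(\xi^i-u)=i(\xi^i-c^i)+(\zeta^{i-1}-u).$$

For $i>1$ use $l_i(\xi^{i-1})\le F(\xi^{i-1})+\varepsilon/m$. With terms multiplied by zero omitted when $i=1$, we get

$$iF(\xi^i)-(i-1)F(\xi^{i-1})-l_i(u)\le\langle s^i,p^i\rangle+(i-1)\varepsilon/m.\tag{11}$$

Split $s^i=r^i+b^i$, where $r^i=v^i-\nabla q(\xi^{i-1})$ and $b^i=\nabla q(\xi^{i-1})-\nabla q(\xi^i)$.

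For the first part, $\zeta^i=\zeta^{i-1}-ar^i$, and (3) says that $\|r^i+(i/a)(\xi^i-c^i)\|\le\eta$. Hence

$$\begin{aligned}\langle r^i,p^i\rangle&=\frac{\|\zeta^{i-1}-u\|^2-\|\zeta^i-u\|^2}{2a}+\frac a2\|r^i\|^2+i\langle r^i,\xi^i-c^i\rangle\\&\le\frac{\|\zeta^{i-1}-u\|^2-\|\zeta^i-u\|^2}{2a}+\frac{a\eta^2}2.\end{aligned}$$

For the second part, monotonicity of $\nabla q$ gives $\langle b^i,\xi^i-\xi^{i-1}\rangle\le0$. Therefore

$$\langle b^i,p^i\rangle\le\langle b^i,\xi^i-u\rangle=D_q(u,\xi^{i-1})-D_q(u,\xi^i)-D_q(\xi^i,\xi^{i-1}).$$

Sum (11) over $i$ and divide by $j$:

$$F(x^t)\le l^t(u)+\frac\beta2\|u-y\|^2+\frac{D_q(u,y)}j+\frac{\eta^2}{2j\beta}+\frac{j\varepsilon}{2m}.$$

Each of the last two terms equals $\varepsilon/(2k)$.

Concavity gives $\omega(\tau)\le\omega(\rho)\max\{1,\tau/\rho\}$. Integrating along the segment from $y$ to $u$, and using (4), we obtain

$$\frac{D_q(u,y)}j\le\frac{\omega(\rho)}{2j\rho}\big(\rho^2+\|u-y\|^2\big)\le\frac{\varepsilon}{2k}+\frac\beta2\|u-y\|^2.$$

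This proves (7). ∎

**Proof of Theorem 1.** Put $b_t=t/(4\beta)$ and $B_t=\sum_{i\le t}b_i=t(t+1)/(8\beta)$. Apply (7) at $u=(B_{t-1}x^{t-1}+b_tz^t)/B_t$. We have $u-y^t=(b_t/B_t)(z^t-z^{t-1})$ and $2\beta b_t^2\le B_t$. Therefore

$$B_tF(x^t)\le B_{t-1}l^t(x^{t-1})+b_tl^t(z^t)+\tfrac12\|z^t-z^{t-1}\|^2+\frac{3B_t\varepsilon}{2k}.$$

Since $z^t=z^{t-1}-b_t\bar s^t$, the two middle terms sum to

$$b_tl^t(x^\star)+\tfrac12\|z^{t-1}-x^\star\|^2-\tfrac12\|z^t-x^\star\|^2.$$

Use $l^t\le F+\varepsilon/k$ and sum over $t$, noting that $B_0=0$. This gives

$$B_k\big(F(x^k)-F^\star\big)\le\tfrac12R^2+\tfrac52B_k\varepsilon.$$

As $B_k\ge R^2/(8\varepsilon)$, the error is less than $7\varepsilon$.

There are $m$ calls to Sharpen. In each of them the logarithm of Lemma A.2 is $O(\Lambda)$, because $P=O(T)$, $ij\beta R/\eta\le m^{3/2}$ and $\eta^2/(ij\beta\delta)\le2j/\theta$. The values of $P$ sum to

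$$k\sum_{i=1}^j\Big(1+\sqrt{\frac{L_f}{ij\beta}}+\frac G\eta\Big)\le m+2\sqrt{\frac{L_fR^2}{\varepsilon}}+\frac{GR}{\varepsilon}\sqrt m\le2T.\qquad∎$$

## B Proof for the stochastic setting

We modify Sharpen so that it returns $x\in\mathcal X$ and $v=\bar v+e$ with three properties:

- $\bar v\in\partial_\delta H(x)$;
- $e$ has mean zero given $x$, $\bar v$ and everything computed earlier;
- $\mathbb E\|v-w+\beta(x-c)\|^2\le\eta^2$.

Keep the notation of Lemma A.2, except that

$$S=\Big\lceil\log_2\Big(2+\frac{\eta^2}{\beta\delta}+\frac{2L_f}{\beta}\Big)\Big\rceil,\qquad \eta'=\frac{\eta}{CS},$$

where $C$ is a sufficiently large universal constant. Write $|Z|=(\mathbb E\|Z\|^2)^{1/2}$.

We use the following result of Ghadimi and Lan (2012). Consider the sum of a convex function with $L$-Lipschitz gradient and a proximable convex function, with minimizer $\bar x$. Given unbiased gradients of variance at most $\sigma^2$, $n$ steps of their accelerated method from a feasible $x$ have expected error $O(L\|x-\bar x\|^2/n^2+n\sigma^2/L)$.

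*Stages $s<S$.* Let $\bar x_s$ minimize $\Phi$, and put $\bar v_s=v_{s-1}-\beta_s(\bar x_s-x_{s-1})$. By (10), $\bar v_s\in\partial_{\delta_s}H(\bar x_s)$.

Take $n$ to be a sufficiently large constant multiple of $\sqrt{L_s/\beta_s}$, and average $O(1+\chi^2/(n\eta'^2))$ samples per step. One run then maps a squared distance $d^2$ from $\bar x_s$ to at most $d^2/4+\eta'^2/(2\beta_s^2)$ in expectation. Starting from $\mathbf{prox}_g(0)$, $O(\log(2+\beta_sR/\eta'))$ runs give $x_s$ with $\beta_s|x_s-\bar x_s|\le\eta'$.

Set $v_s=v_{s-1}-\beta_s(x_s-x_{s-1})$. For $1\le s<S$,

$$E_s:=\bar v_s-\bar v_{s-1}+\beta_s(\bar x_s-\bar x_{s-1})=\beta_{s-1}(x_{s-1}-\bar x_{s-1}),$$

so $|E_s|\le\eta'$.

*Stage $S$.* Let $\hat g$ be an average of $\max\{1,\lceil\chi^2/\eta'^2\rceil\}$ gradient samples at $x_{S-1}$. Run the deterministic stage with $f$ replaced by $\langle\hat g,\cdot\rangle$. This gives $x_S$ and a known vector $v'\in\partial_{\delta_S}(g+h\circ K)(x_S)$ with

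$$\|\hat g+v'-v_{S-1}+\beta_S(x_S-x_{S-1})\|\le\eta'.$$

Put $\bar x_S=x_S$ and $\bar v_S=\nabla f(x_S)+v'$, and define $E_S$ by the same expression as before. Since $L_f\le\beta_S/2$,

$$|E_S|\le4\eta'+\tfrac12\beta_S|\bar x_S-\bar x_{S-1}|.$$

As in (9), for $1\le s\le S$ we have

$$|\bar v_s-\bar v_{s-1}|^2+\beta_s^2|\bar x_s-\bar x_{s-1}|^2\le|E_s|^2+6\eta'^2.$$

Both terms on the left are therefore $O(\eta'^2)$. Because $\bar v_0-w+\beta(\bar x_0-c)=0$, summation gives $|\bar v_S-w+\beta(x_S-c)|=O(S\eta')$.

Return $x=x_S$, together with the sum $v$ of $v'$ and a fresh average of the same size taken at $x_S$. The three properties hold. For the calls made by Algorithm 1, the cost is $O((P+\chi^2/\eta^2)\Lambda^4)$.

**Proof of Theorem 2.** Repeat the proofs of Proposition 1 and Theorem 1, with $\eta^2$ replaced by the realized squared residual of each call. The only other change is that

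$$l_i(u)\le F(u)+\varepsilon/m+\langle e^i,u-\xi^i\rangle.$$

This inequality is used only at $u=\xi^{i-1}$, $u=x^{t-1}$ and $u=x^\star$. All three points, and $\xi^i$, lie in $\mathcal X$ and are determined before $e^i$ is drawn. The additional terms thus have mean zero, and the error bound holds in expectation. Finally, $m\chi^2/\eta^2=\chi^2R^2/\varepsilon^2$. ∎

## C Proof of the lower bound

The notation of this appendix is independent of the algorithm.

### C.1 A convex function with many sharp bends

The sum $\sum_i(t_i)_+$ bends in every coordinate, but all of its bends can be crossed in one short step. The next function keeps the bend in coordinate $i$ wherever the earlier coordinates are suitably large, while having a much better modulus of continuity.

**Lemma C.1.** *Let $m\ge1$, $J=\lceil\log_2m\rceil+2$ and $\varphi(\tau)=\min\{\tau,\tau^{1/3},\sqrt m\}$. There is a differentiable convex function $\psi:\mathbb R^m\to\mathbb R$ such that:*

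*(a) $\psi(t)=\psi(t_+)$ and $0\le\partial_j\psi\le J$ for all $j$;*

*(b) $\|\nabla\psi(t)-\nabla\psi(t')\|\le4J^4\varphi(\|t-t'\|)$;*

*(c) if $t_j\ge i-j$ for $j<i$, $\ t_i\ge1$, and $t_j\le0$ for $j>i$, then $\partial_i\psi(t)\ge1$.*

*Proof.* For $s^1,\dots,s^J\in[0,1]^m$, put $s^{J+1}=0$ and $d^\alpha=s^\alpha-s^{\alpha+1}$. Define

$$\psi(t)=\max_{s^1,\dots,s^J}\ \sum_{\alpha=1}^J\Big(\langle s^\alpha,t\rangle-\frac18\|d^\alpha\|^2-\frac1{16}\|d^\alpha\|^4\Big).$$

The objective is strictly concave, so the maximizer is unique. Thus $\psi$ is convex and differentiable, with

$$\nabla\psi=\sum_\alpha s^\alpha=\sum_\alpha\alpha\,d^\alpha.$$

(a) If $t_j\le0$, setting every $s_j^\alpha$ to zero does not decrease the objective. These entries therefore vanish at the maximizer, and (a) follows.

(b) Let $\rho=\|t-t'\|$, and let $X=\max_\alpha\|d^\alpha-d'^\alpha\|$ for the two maximizers. Then $\|\nabla\psi(t)-\nabla\psi(t')\|\le J^2X$. Add the two optimality conditions and use

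$$\langle\|x\|^2x-\|y\|^2y,\,x-y\rangle\ge\tfrac14\|x-y\|^4.$$

This gives

$$\tfrac14X^2+\tfrac1{16}X^4\le\langle t-t',\nabla\psi(t)-\nabla\psi(t')\rangle\le\rho J^2X.$$

Hence $X\le4J^2\min\{\rho,\rho^{1/3}\}$. By (a), the two gradients also differ by at most $J\sqrt m$.

(c) Put $\kappa_\alpha=(1+\|d^\alpha\|^2)/4$. The partial derivative of the objective in $s_j^\alpha$ is

$$\lambda_j^\alpha=t_j-\kappa_\alpha d_j^\alpha+\kappa_{\alpha-1}d_j^{\alpha-1},$$

with the last term absent for $\alpha=1$. At the maximizer, $\lambda_j^\alpha>0$ forces $s_j^\alpha=1$.

Let $t_j>0$. We claim that $d_j^\alpha\ge0$ for all $\alpha$. At the first index with $d_j^\alpha<0$, we would have both $\lambda_j^\alpha>0$ and $s_j^\alpha<s_j^{\alpha+1}\le1$, a contradiction. Consequently $0\le d_j^\alpha\le1$, and

$$t_j>\kappa_\alpha\quad\Longrightarrow\quad s_j^1=\dots=s_j^\alpha=1.\tag{12}$$

For $\alpha\ge2$, it follows that $d^{\alpha-1}$ is supported on $\{j:0<t_j\le\kappa_\alpha\}$. Under the hypothesis of (c), this set has at most $1+\kappa_\alpha$ elements. Therefore $\kappa_{\alpha-1}\le(2+\kappa_\alpha)/4$. Starting from $\kappa_J\le(m+1)/4$, we obtain

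$$\kappa_1\le\tfrac23+(m+1)4^{-J}<1.$$

By (12), $t_i\ge1$ implies $s_i^1=1$, which proves (c). ∎

### C.2 The instance

Let $m$ be the largest integer with $540J^4m\le\bar m$, where $J=\lceil\log_2m\rceil+2$. If there is no such positive integer, take $m=1$, $\psi=0$ and $J=0$. In either case,

$$m\ge c\,\bar m/\log^4(2\bar m)\tag{13}$$

for a universal $c>0$. Put

$$n=\Big\lfloor\frac{GR}{24\sqrt m\,\varepsilon}\Big\rfloor\ge1,\qquad D=mn,\qquad r=\frac{R}{6m^{3/2}},\qquad\gamma=\frac{\varepsilon}{mr}=\frac{6\sqrt m\,\varepsilon}R.$$

Let $e_1,\dots,e_D\in\mathbb R^p$ be orthonormal. Divide the indices into $m$ consecutive blocks of length $n$. Set $w_j=1/r$ if $j$ is the last index of a block, and $w_j=\sqrt n/r$ otherwise.

For $(u,v)\in\mathbb R^p\times\mathbb R^p$, define

$$a_j=w_j\langle e_j,u\rangle,\qquad b_j=w_j\langle e_j,v\rangle,\qquad t_i=a_{in},\qquad\sigma=\vartheta\sqrt{R^2+\|u\|^2+\|v\|^2}.$$

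The constant $\vartheta>0$ will be chosen small in terms of the other parameters, independently of $p$. In particular, we require $\sigma\le1/(4n)$ whenever $u=v$ and $\|u\|\le R$.

Define

$$\begin{aligned}
Q_i&=\psi(t_1-\sigma,\dots,t_{i-1}-\sigma,0,\dots,0)+mJ\sigma,&&1\le i\le m+1,\\
A_i&=-b_{(i-1)n+1}+\sum_{j=(i-1)n+1}^{in-1}\max\{a_j-b_{j+1},\,2\sigma\}-3i,&&1\le i\le m,\\
B_i&=Q_i+2n\sigma-3i-2,&&1\le i<m,
\end{aligned}$$

and write $Q=Q_{m+1}$.

Each of these functions is convex in $(a,b,\sigma)$. By Lemma C.1(a), each is nondecreasing in $\sigma$, and hence convex in $(u,v)$. The same part of the lemma gives $Q_i\le Q_{i+1}$.

Take $f=0$, let $g$ be the indicator of the ball of radius $R$, and set

$$Kx=(x,x),\qquad h=\frac\varepsilon m\max\Big\{Q+\max_iA_i,\ \max_iB_i\Big\},\qquad q(x)=\frac\varepsilon mQ(x,x).$$

Both $h$ and $q$ are convex. We now verify the rest of Assumption 1.

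**Convexity of $F$.** We show that the terms $B_i$ are redundant when $u=v=x$ and $\|x\|\le R$. Put $\lambda=-\max_jA_j$. Since $a=b$, telescoping gives $A_j\ge-t_j-3j$. Hence

$$t_j\ge\lambda-3j\qquad\text{for all }j.$$

The desired inequality $B_i\le Q-\lambda$ reads

$$Q-Q_i\ge\lambda-3i-2+2n\sigma.\tag{14}$$

If $\lambda\le3i+3/2$, the right side is nonpositive and (14) holds.

Otherwise, $t_j-\sigma\ge i-j$ for $j<i$. Integrating Lemma C.1(c) in coordinate $i$ gives

$$Q-Q_i\ge Q_{i+1}-Q_i\ge t_i-\sigma-1\ge\lambda-3i-1-\sigma.$$

This implies (14), since $(2n+1)\sigma\le1$. We conclude that

$$F(x)=g(x)+\frac\varepsilon m\max_iA_i(x,x),\tag{15}$$

which is convex.

**The Lipschitz bound.** With $\sigma$ held fixed, $A_i$ is $\sqrt2\,n/r$-Lipschitz in $(u,v)$, and $Q_i$ is $J\sqrt m/r$-Lipschitz. The dependence on $\sigma$ adds a term that tends to zero with $\vartheta$. For small $\vartheta$, therefore,

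$$\|K\|\operatorname{Lip}(h)\le2\gamma(n+J\sqrt m)=\frac{12\varepsilon}R(n\sqrt m+Jm)\le G.$$

In the case $\psi=0$, the left side is at most $G/2$ plus a term that vanishes with $\vartheta$, so the conclusion is the same. Replacing $K$ by $c'K$ and $h$ by $h(\cdot/c')$ for a suitable $c'>0$ gives the prescribed $L_K$ and $M$.

**The modulus of $\nabla q$.** If $\psi=0$, then $q=0$. Otherwise, let $E$ have columns $e_n,e_{2n},\dots,e_{mn}$. Then

$$\nabla q=\gamma E\,\nabla\psi(t-\sigma\mathbf 1)+\frac\varepsilon m\big(mJ-\mathbf 1^T\nabla\psi(t-\sigma\mathbf 1)\big)\nabla\sigma.$$

The norm and the Lipschitz constant of $\nabla\sigma$ tend to zero with $\vartheta$. Also, $\varphi(c'\tau)\le c'\varphi(\tau)$ for $c'\ge1$, and $\varphi(\tau)\ge\min\{\tau,1\}$. Put $r'=6r=Rm^{-3/2}$. For small $\vartheta$ and $\rho=\|x-x'\|$, Lemma C.1(b) gives

$$\|\nabla q(x)-\nabla q(x')\|\le5J^4\gamma\,\varphi(\rho/r)\le180J^4\frac{\sqrt m\,\varepsilon}R\,\varphi(\rho/r').\tag{16}$$

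We compare this with $\omega$. For $\rho\in[r',R]$, take $k=\lceil(R/\rho)^{2/3}\rceil$. Then $k\le m\le m_\omega/2$, $k\le2(R/\rho)^{2/3}$ and $Rk^{-3/2}\le\rho$. Definition (1) therefore implies

$$\omega(\rho)\ge\frac{m_\omega\varepsilon}{2R\sqrt k}\ge\frac{m_\omega\varepsilon}{3R}\Big(\frac\rho R\Big)^{1/3}=\frac{m_\omega\varepsilon}{3R\sqrt m}\,\varphi(\rho/r').$$

The inequality between the first and last expressions extends to $\rho<r'$ by concavity of $\omega$, and to $\rho>R$ by monotonicity. Since $m_\omega\ge540J^4m$, the right side of (16) is at most $\omega(\rho)$.

**The gap.** Let $x^\circ=4m\sum_je_j/w_j$. Then $\|x^\circ\|^2\le32m^3r^2<R^2$, and (15) gives

$$F(x^\circ)\le-\frac\varepsilon m(4m+2).$$

If $x$ is feasible and $|a_D|<\sigma$ at $(x,x)$, then $A_m\ge-\sigma-3m\ge-(3m+1)$. Infeasible points have infinite objective. Hence

$$|a_D|<\sigma\ \text{ at }(x,x)\quad\Longrightarrow\quad F(x)-F^\star>\varepsilon.\tag{17}$$

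### C.3 Each call reveals at most one direction

For $1\le k\le D$, define $h_k$ and $q_k$ by replacing $a_j$ with zero for $j\ge k$ and $b_j$ with zero for $j>k$. The function $\sigma$ is left unchanged. Then $h_k$ is convex and depends only on $e_1,\dots,e_k$.

We claim that $h=h_k$ on the open set

$$\mathcal U_k=\{(u,v):\ |a_j|<\sigma\ \text{for }j\ge k,\quad|b_j|<\sigma\ \text{for }j>k\}.$$

Let block $i$ contain the index $k$. On $\mathcal U_k$, the following statements hold both before and after the replacement:

- Every summand $\max\{a_j-b_{j+1},2\sigma\}$ with $j\ge k$ equals $2\sigma$. Thus $A_1,\dots,A_i$ are unaffected.
- For $i'\ge i$ we have $t_{i'}-\sigma<0$. Thus all the functions $Q_1,\dots,Q_{m+1}$ are unaffected, and $Q=Q_i$.
- For $i'>i$ we have $A_{i'}\le(2n-1)\sigma-3i-3$. Thus $Q+A_{i'}<B_i$, and these pieces are inactive.

This proves the claim. The second statement also shows that $q=q_k$ near every $x$ with $(x,x)\in\mathcal U_k$.

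**Proof of Theorem 3.** Draw $(e_1,\dots,e_D)$ uniformly among orthonormal frames. Consider any randomized method that makes at most $D-1$ calls in total to $\mathbf{prox}_{\tau h}$ and $\nabla q$. The other oracles carry no information about the frame.

Run a simulation in which call number $k$ is answered using $h_k$ or $q_k$. By induction, the $k$-th query depends only on the random seed and $e_1,\dots,e_{k-1}$. Its answer depends in addition on $e_k$.

Suppose this call is a proximal query at $(\bar u,\bar v)$, with answer $(u^k,v^k)$. The function $h_k$ depends on $u$ only through $\|u\|$ and the products $\langle e_j,u\rangle$ with $j<k$. The proximal objective is therefore invariant under orthogonal transformations of $u$ that fix $\bar u,e_1,\dots,e_{k-1}$. By uniqueness of its minimizer,

$$u^k\in\operatorname{span}\{\bar u,e_1,\dots,e_{k-1}\}.$$

Let $\xi$ be the normalized component of $\bar u$ orthogonal to $e_1,\dots,e_{k-1}$. Then $|\langle e_j,u^k\rangle|\le\|u^k\|\,|\langle e_j,\xi\rangle|$ for $j\ge k$.

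Now collect the following inner products, normalizing each vector and ignoring zero vectors:

- $e_j$ with $\xi$ for $j\ge k$, and $e_j$ with $v^k$ for $j>k$, for each proximal call $k$;
- $e_j$ with the query point for $j\ge k$, for each gradient call $k$;
- $e_D$ with the output.

There are at most $2D^2$ such products. In each, the second vector is determined by the seed and $e_1,\dots,e_{j-1}$. Conditionally on these, $e_j$ is uniform on the unit sphere of a subspace of dimension at least $p-D$. Each product thus has second moment at most $1/(p-D)$.

By Markov's inequality and a union bound, for sufficiently large $p$ all the products have absolute value at most $\vartheta/\max_jw_j$, with probability greater than $1/2$.

On this event, since $\sigma>\vartheta\|(u,v)\|$, every simulated proximal answer lies in the corresponding set $\mathcal U_k$. It is then a local, and hence global, minimizer of the true proximal objective. Every simulated gradient is correct for the same reason. The simulation therefore coincides with the true run. Its output satisfies $|a_D|<\sigma$, so by (17) its error exceeds $\varepsilon$.

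Averaging over frames gives a fixed instance on which the method succeeds with probability less than $1/2$. An iteration contains at most two of the counted calls, so

$$N(\varepsilon)\ge\frac D2\ge\frac{\sqrt m\,GR}{96\,\varepsilon}.$$

Together with (13), this proves the theorem. ∎
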